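# Sharp Throughput Scaling of Content-Centric Ad Hoc and Heterogeneous Wireless Networks, With and Without Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest throughput that can be given to every node of a random wireless caching network. There are $n$ uniformly placed nodes with constant-size caches and $M=\Theta(n^\beta)$ contents, $0<\beta<1$. Requests are asynchronous and follow a Zipf law with exponent $\alpha$. Links obey the Protocol Model and may have any length. For uncoded forwarding, we show that the throughput of Mahdian and Yeh can be improved by a factor $\Theta(\sqrt{\log n})$, and by no more, for every $\alpha$. We also find the optimal tradeoff with delay, measured in hops. For $\alpha>3/2$ the forwarding optimum is $\Theta(1/\sqrt{\log n})$, and coding beats it by an unbounded factor. The optimum over all zero-error coded schemes has order $(\log n)^{\alpha-2}$ for $3/2<\alpha<2$, order $(\log\log n)^{-2}$ for $\alpha=2$, and order $1$ for $\alpha>2$. For $\alpha<3/2$ coding gives no order gain, and the coded case $\alpha=3/2$ remains open. Finally, $\Theta(n^\mu)$ random base stations of bounded rate, $\mu<1$, improve the order of the forwarding throughput exactly when $\alpha<3/2$ and $\mu>1-\beta/2$.

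## I. Introduction and Related Work

Caching shortens the routes in a wireless network. When demand is concentrated enough, a typical request is answered within a bounded number of hops, and one may hope that the throughput of each user stays constant as the network grows. On a grid this happens when the Zipf exponent exceeds $3/2$. This paper asks when it happens for randomly placed nodes.

Gupta and Kumar [2] introduced the random network model, and El Gamal et al. [3] found its throughput-delay tradeoff for source-destination traffic. Franceschetti et al. [4] used percolation to remove the factor $\sqrt{\log n}$ lost by cellular routing. Liu, Liu and Towsley [5] added base stations.

For caching networks, Gitzenis, Paschos and Tassiulas [6] solved the replication problem on a grid. With constant caches and popularities $p_m$, the link load has order
$$\Lambda=\Big(\sum_{m=1}^M p_m^{2/3}\Big)^{3/2},$$
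which is bounded exactly when $\alpha>3/2$. Liu, Lau and Caire [10] studied grids with physical-layer cooperation.

Mahdian and Yeh [1] treated random networks. Their scheme has throughput $\Theta(1/(\Lambda\sqrt{\log n}+\log n))$, and their converse assumes a common transmission radius and uniformly placed holders. Further bounds appear in [7], [8]. Lee, Ji and Molisch [9] used percolation to obtain tight laws for independent random caching under a physical model, when a small fraction of requests may go unserved.

Coded multicasting is due to Maddah-Ali and Niesen [11]. Ji, Caire and Molisch [12] adapted it to device-to-device networks. They showed that, on a one-hop grid with worst-case demands, its gain does not accumulate with that of spatial reuse. Hachem, Karamchandani and Diggavi [13] treated several popularity levels on a shared link. Kiskani and Sadjadpour [14] found gains from coded placement relative to decentralized uncoded placement.

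We keep the Protocol Model of [1], remove its restrictions on radii and placement, and require that every node be served at a common rate. For constant caches, $M=\Theta(n^\beta)$ with $0<\beta<1$, and asynchronous requests, Theorems 1 and 2 give the following throughput orders.

| Zipf exponent | Scheme of [1] | Best forwarding scheme | Best coded scheme |
|---|---|---|---|
| $\alpha<3/2$ | $1/(\Lambda\sqrt{\log n})$ | $1/\Lambda$ | $1/\Lambda$ |
| $\alpha=3/2$ | $(\log n)^{-2}$ | $(\log n)^{-3/2}$ | not determined |
| $3/2<\alpha<2$ | $(\log n)^{-1}$ | $(\log n)^{-1/2}$ | $(\log n)^{\alpha-2}$ |
| $\alpha=2$ | $(\log n)^{-1}$ | $(\log n)^{-1/2}$ | $(\log\log n)^{-2}$ |
| $\alpha>2$ | $(\log n)^{-1}$ | $(\log n)^{-1/2}$ | $1$ |

The first two rows are what [4], [6], [9] would lead one to expect. Our main contribution is the last three. They show that the grid law fails in a random network, that coding beats *every* forwarding scheme by an unbounded factor, and that constant throughput requires both coding and $\alpha>2$.

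These limits come from three rare configurations of nodes: an exponential chain, an isolated cluster, and a binary tree of nested clusters. Devroye and Morin [15] used such chains to study interference in spanning graphs, and our Lemma 2 extends one of their counting arguments to groups of caches. We also use the highways of [4], the delivery code of [12], and the square-root memory allocation of [13]. Our entropy bound adapts the level-by-level argument of [13] to nested clusters.

Finally, Theorem 3 treats base stations with the same transmission rate as the nodes. For forwarding with $\alpha<3/2$, the threshold for a gain is $n/\sqrt M$ base stations. This corrects the threshold $n/M$ in [1].

## II. Network Model

We place $n$ nodes independently and uniformly on a square torus, scaled to have area $n$. There are $M=\Theta(n^\beta)$ contents, $0<\beta<1$, and each node can store $K\ge1$ of them. Popularities are $p_m=m^{-\alpha}/H_\alpha(M)$, where $H_\alpha(M)=\sum_{m\le M}m^{-\alpha}$ and $\alpha>0$. Thus
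$$\Lambda=\frac{H_{2\alpha/3}(M)^{3/2}}{H_\alpha(M)}=\begin{cases}\Theta(M^{3/2}p_M),&\alpha<3/2,\\ \Theta((\log n)^{3/2}),&\alpha=3/2,\\ \Theta(1),&\alpha>3/2.\end{cases}\tag{1}$$
In the first case $\Lambda$ grows polynomially in $n$, and in all cases $\Lambda\le\sqrt M$. All parameters other than $n$ and $M$ are fixed, and implied constants may depend on them. Logarithms are natural, and "w.h.p." refers to the positions as $n\to\infty$.

An active transmitter sends one bit per time slot. Under the Protocol Model, $v$ can receive from $u$ if and only if every other active transmitter $u'$ satisfies
$$|u'-v|\ge(1+\Delta)|u-v|,\tag{2}$$
where $\Delta>0$. If $u\to v$ and $u'\to v'$ succeed together and $u\ne u'$, then $|v-v'|\ge(1+\Delta)|u-v|-|u'-v'|$. Adding the symmetric inequality gives the bound of [2]:
$$|v-v'|\ge\tfrac\Delta2\big(|u-v|+|u'-v'|\big).\tag{3}$$

Each content consists of $L$ segments of $F$ bits, and all library bits are independent and uniform. Caches are filled once, with knowledge of the positions. In a *round*, each node makes $R$ independent requests. A request picks content $m$ with probability $p_m$ and then picks one of its segments uniformly. Relay buffers are unlimited but are emptied between rounds.

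A scheme may choose any $R,L,F$, depending on $n$, with $L\ge nR$. This condition makes requests asynchronous, as in [12]. It reflects the fact that in [1] different requests for one content are answered separately.

We consider two classes of schemes.

- In a *forwarding scheme*, caches hold library bits. Each requested bit missing from the requester's cache travels along a path from a holder. Each transmitted bit has one receiver and serves one request. This is the delivery mechanism of [1].
- In a *coded scheme*, a cache is any $KLF$-bit function of the library. The schedule depends only on the positions and requests, and a transmission may have several receivers. A transmitted bit is any function of the requests, the sender's cache and its earlier receptions. Decoding must be error-free.

Every forwarding scheme is a coded scheme. We neglect the cost of announcing requests, which vanishes as $F$ grows.

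## III. Throughput and Delay

**Definition 1 (Throughput).** If a round takes $T$ slots, put $\tau=E[T]/(RF)$, with the expectation over requests. The throughput is $\lambda=1/\tau$. For given positions, $\lambda_{\rm fw}$ and $\lambda_{\rm cod}$ are its suprema over forwarding and coded schemes.

This is a common rate for all nodes. The definition in [1] averages over nodes, although the scheme there gives all nodes the same rate. Our upper bounds for $\alpha>3/2$ are not claimed for an average that may neglect some nodes.

**Definition 2 (Delay).** The delay $D$ of a forwarding scheme is the expected number of hops per requested bit, averaged over nodes. We write $D^*(\lambda)$ for its infimum over forwarding schemes with throughput at least $\lambda$.

Hop count is the order of the delay in the fluid model of [1], [3].

We measure data in units of $RF$ bits and time in units of $RF$ slots. In our constructions $R$ and $F$ are large. With probability tending to one as $R\to\infty$, every node then requests at most $2p_m$ units of every content $m$. Exceptional rounds can be served one link at a time, in time at most $n$. Up to a constant factor, we may therefore assume that every node requests $p_m$ units of content $m$, and that traffic can be split freely.

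A *dyadic square* is a square of the partition of the torus into $4^j$ equal squares. The numbers $n4^{-j}$, $j\ge0$, are *dyadic areas*. Let $a_0$ be the least dyadic area that is at least $24\log n$. For a dyadic area $a\ge9$, let $w$ be the least power of two, possibly $1$, with $aw\ge24\log n$. Dyadic squares of area $a$ are *cells*, and those of area $b=aw^2$ are *tiles*.

We use the standard time-division schedule [3]. In any dyadic partition, it lets each square transmit within itself or to a touching square for a constant fraction of the time.

**Lemma 1.** *The following hold w.h.p.*

*(a) Every dyadic square of area $A\ge24\log n$ contains between $A/2$ and $2A$ nodes.*

*(b) For every dyadic area $a\ge9$, every self-avoiding path of $w$ side-adjacent cells has at least $w/2$ nonempty cells.*

*(c) For every integer $1\le k\le n$, with $\ell=\lceil\sqrt{(\log n)/k}\,\rceil$, every node has fewer than $9k\ell$ other nodes within distance $2^{-\ell}\sqrt k$.*

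*Proof.* See Appendix A. ∎

We assume these properties from now on. The next lemma serves popular contents in one hop. Small groups of caches cannot be formed from fixed cells, so the groups follow the local density.

**Lemma 2.** *For $2\le k\le n$, one can choose disjoint groups of $k$ nodes, and assign a group to each node, with the following property. Any set of direct transfers in which each node receives at most one unit in total, all from its assigned group, takes time $O(k+\sqrt{k\log n})$.*

*Proof.* Let $\Gamma(v)$ consist of the $k$ nodes nearest to $v$, including $v$, and let $r(v)$ be the distance to the farthest of them. Scan the nodes by increasing $r(v)$, keeping $\Gamma(v)$ as a group if it is disjoint from all earlier groups. Each $\Gamma(v)$ meets a group $\Gamma(u)$ with $r(u)\le r(v)$. Assign this group to $v$. Its members lie within $3r(v)$ of $v$.

Put $\kappa=9+3\Delta$, and join $v,v'$ if $|v-v'|\le\kappa\max\{r(v),r(v')\}$. By (2), pairwise nonadjacent nodes can receive from their groups simultaneously. So it suffices to color this graph with $O(k\ell)=O(k+\sqrt{k\log n})$ colors, where $\ell$ is as in Lemma 1(c). Coloring greedily by decreasing $r$, we need only count, for each $v$, the nodes $v'$ with
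$$|v-v'|\le\kappa r(v').\tag{4}$$

By Lemma 1(c), $O(k\ell)$ of them lie within $2^{-\ell}\sqrt k$ of $v$. Lemma 1(a) gives $r(v')=O(\sqrt{k+\log n})=O(\ell\sqrt k)$. The others therefore lie in $O(\ell)$ annuli of the form $\{x:d<|x-v|\le2d\}$.

Divide such an annulus into $O(1)$ pieces of diameter at most $d/\kappa$. If a piece contains at least $k$ nodes, each of them has $r(v')\le d/\kappa$ and violates (4). So each annulus contributes $O(k)$ nodes. ∎

Less popular contents use a local form of the highways of [4].

**Lemma 3.** *Let $a\ge9$ and $s\ge b$ be dyadic areas, and call the dyadic squares of area $s$ blocks. In each block, let $\sigma$ be a probability distribution on transmitters. Suppose that it gives mass at most $\sigma_{\rm t}$ to each tile and at most $\sigma_{\rm r}$ to each row of tiles. Then every node can receive $\sigma(u)$ units from every $u$ in its block in total time*
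$$O(s\sigma_{\rm t}+s\sigma_{\rm r}/w).$$
*The traffic of each pair takes $O(\sqrt{s/a})$ hops on average.*

*Proof.* See Appendix B. ∎

We now turn to the obstructions. Call a set $S$ of nodes an *island* if its diameter is less than $\Delta/2$ times its distance to every other node or base station. A transmission *enters* $S$ if its sender is outside $S$ and one of its receivers is in $S$. A *chain* is a sequence of nodes $v_1,\dots,v_\ell$ such that every prefix $S_j=\{v_1,\dots,v_j\}$ is an island.

**Lemma 4.** *(a) While a transmission enters an island, no node of the island receives from another sender. (b) Two nodes of a chain never receive simultaneously from different senders.*

*Proof.* Part (a) follows from (3). For (b), suppose that $u\to v_j$ and $u'\to v_i$ succeed together, with $i<j$ and $u\ne u'$. By (a), $u,u'\in S_j$. By (2), the receiver $v_j$ is not transmitting, so $u,u'\in S_{j-1}$. Since $S_{j-1}$ is an island,
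$$|u'-v_j|\le|u-v_j|+\operatorname{diam}S_{j-1}<(1+\Delta/2)|u-v_j|,$$
contradicting (2). ∎

**Lemma 5.** *Fix $0<\epsilon<1/2$. W.h.p., each of the following occurs in at least $n^{1-2\epsilon}$ disjoint squares:*

*(a) a chain of $\Theta(\sqrt{\log n})$ nodes;*

*(b) an island of $\Theta(\log n)$ nodes;*

*(c) a set of $2^J$ nodes, $J=\Theta(\log\log n)$, with nested partitions into islands of sizes $2,4,\dots,2^J$.*

*These islands remain islands if base stations are added outside their square.*

*Proof.* See Appendix C. ∎

We now describe a forwarding scheme. Its parameter is a dyadic area $a\ge9$.

### A. Caching Scheme

Following the replication rule of [1], [6], let the *level* $s_m$ of content $m$ be the least dyadic area that is at least $\min\{n,4(\Lambda/p_m)^{2/3}\}$. For large $n$,
$$s_m\ge4,\qquad p_m\le64\Lambda s_m^{-3/2},\qquad\sum_m\frac1{s_m}\le\frac14+\frac Mn\le\frac12.\tag{5}$$
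Let $N_s$ be the number of contents of level $s$, and ignore empty levels. Put $a_s=\max\{a,a_0\}$ if $s<(\log n)^4$, and $a_s=a$ otherwise.

If $s<a_s$, the groups of level $s$ are those of Lemma 2 with $k=\lceil s\rceil$.

If $s\ge a_s$, the groups are the blocks of area $s$, and we use cells of area $a_s$. Here either $w=1$ and $b=a_s$, or else $s\ge(\log n)^4$ and $b\le256(\log n)^2$. In both cases $b\le s$ and $b=O(\sqrt{sa_s})$.

Each group stores one copy of each content of its level. A group has at least $s/2$ nodes. So an even division of this load uses at most $\sum_s2N_s/s\le1$ content's worth of memory per node.

To store whole contents, view the even division as a flow. A source sends $N_s$ to each group of level $s$. A group from Lemma 2 passes the flow directly to its nodes. A block passes it through its rows and then its tiles, using separate vertices for each level. Each node passes at most $1$ to a sink. By flow integrality, every arc value can be rounded up or down to give an integer flow. This gives each group $N_s$ storage places, which we fill with the contents of its level. Each node holds at most one content.

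### B. Transmission Scheme

The levels are served in turn, by Lemma 2 if $s<a_s$ and by Lemma 3 otherwise. In the second case, $\sigma(u)$ is the fraction of the level's contents held by $u$. Lemma 1(a) and the rounding give
$$\sigma_{\rm t}\le4b/s+1/N_s,\qquad\sigma_{\rm r}\le4\sqrt{b/s}+1/N_s.\tag{6}$$

**Theorem 1.** *In the model of Section II, w.h.p.,*
$$\lambda_{\rm fw}=\Theta\Big(\frac1{\Lambda+\sqrt{\log n}}\Big).$$
*Moreover, for some constant $c>0$ and uniformly over $0<\lambda\le c/(\Lambda+\sqrt{\log n})$,*
$$D^*(\lambda)=\Theta(1+\lambda\Lambda^2).$$
*Both orders are attained by caching whole contents.*

*Proof.* *Achievability.* Put $q_s=64\Lambda N_ss^{-3/2}$. By (5), each node needs at most $q_s$ units of level $s$.

If $s<a_s$, then also $a_s\ge\log n$, so Lemma 2 serves the level in time $O(q_s\sqrt{sa_s})$. Otherwise each node needs at most $q_s\sigma(u)$ units from $u$. Lemma 3 and (6) then give time
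$$O\big(q_s(b+\sqrt{sa_s}+s/N_s)\big)=O\big(q_s\sqrt{sa_s}+\Lambda/\sqrt s\big).$$
Summing over levels and using (5),
$$\tau=O\big(\Lambda\sqrt a+\Lambda\eta\sqrt{\log n}\big),\qquad\eta=\sum_{m:\,s_m<(\log n)^4}\frac1{s_m}.$$

Note that $(\Lambda/p_m)^{2/3}=m^{2\alpha/3}H_{2\alpha/3}(M)$. Hence $\eta=0$ for $\alpha<3/2$ and large $n$, while $\eta=O(\log\log n/\log n)$ for $\alpha=3/2$. For $\alpha>3/2$ we have $\Lambda\eta=O(1)$. In all cases, for a constant $C$,
$$\tau\le C(\Lambda\sqrt a+\sqrt{\log n}),\qquad D=O\Big(1+\sum_mp_m\sqrt{s_m/a}\Big)=O(1+\Lambda/\sqrt a).$$
Take $c=1/(12C)$, and let $a$ be the largest dyadic area not exceeding $(2C\lambda\Lambda)^{-2}$. Then $a\ge9$, $\tau\le1/\lambda$, and $D=O(1+\lambda\Lambda^2)$.

*Converse.* A node's own cache misses a requested bit with probability at least $\sum_{m>K}p_m=\Omega(1)$. So $D=\Omega(1)$, and every node must receive $\Omega(1)$ units in expectation. In a forwarding scheme, Lemma 4(b) allows only one node of a chain to receive at a time. Lemma 5(a) therefore gives $\tau=\Omega(\sqrt{\log n})$. This completes the proof for $\alpha>3/2$.

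Let $\alpha\le3/2$. If a bit has at most $X$ holders, $X\ge1$, then the mean distance from a node to its nearest holder is at least
$$c_1\big(\sqrt{n/X}-\log n\big)\tag{7}$$
for a constant $c_1>0$. To see this, assume $n/X>(\log n)^2$ and take a dyadic area $A\in(n/(288X),n/(72X)]$. The squares of area $A$ containing a holder, together with their neighbors, contain at most $18XA\le n/4$ nodes. All other nodes are at distance at least $\sqrt A$ from every holder.

Let $X_m$ be the mean number of holders of a bit of content $m$. Since $\sum_mX_m\le nK$, Hölder's inequality gives $\sum_mp_m\sqrt{n/X_m}\ge\Lambda/\sqrt K$. By (1), (7) and convexity, a requested bit travels a mean distance $\Omega(\Lambda)$.

In each slot there are at most $n$ links, so $D\le\tau$. By (3), a link of length $r$ has a disc of radius $\min\{\Delta,1\}r/2$ around its receiver, and these discs have disjoint interiors. The squared link lengths in a slot thus sum to $O(n)$. Per requested bit, the squared hop lengths therefore have mean sum $O(\tau)$. Cauchy–Schwarz gives $\Lambda^2=O(D\tau)$. Hence $\tau=\Omega(\Lambda)$, and $D=\Omega(\lambda\Lambda^2)$ whenever $\tau\le1/\lambda$. ∎

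## IV. Optimized Coded Caching

A coded broadcast can serve all nodes of a chain at once, so the chain argument does not apply to coded schemes. We replace it by a bound that charges nested sets of nodes for the memory and the channel time that they share.

**Lemma 6.** *Let $\mathcal P_1,\dots,\mathcal P_J$ be partitions of a set $U$ of nodes, each refining the next, where the parts of $\mathcal P_j$ have size $k_j$. Suppose that, for each $i\in U$, at most $\gamma$ simultaneous transmissions can enter parts containing $i$. Let $\mathcal M_1,\dots,\mathcal M_J$ be disjoint sets of contents, and let $\theta\ge1/n$. If*
$$\sum_j\frac{|\mathcal M_j|}{k_j}\ge4K\quad\text{and}\quad\theta k_j^2p_m\ge1\ \text{ for all }j\text{ and }m\in\mathcal M_j,$$
*then every coded scheme has $\tau\ge K/(2\gamma\theta)$.*

*Proof.* Put $h=\lceil\theta L/R\rceil$. Since $L\ge nR$, we have $h\le2\theta L/R$. Run the scheme for $h|U|$ independent rounds, and allot $h$ of them to each $i\in U$. Let $A_i$ consist of the cache of $i$ and all transmissions that enter parts containing $i$ during the rounds allotted to $i$.

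Entropies below are taken over the library with all requests fixed, and $E$ averages over requests. Fixing the requests fixes the schedule, and hence the length of $A_i$. So
$$E\,H(A_i)\le KLF+\gamma h\tau RF\le(K+2\gamma\theta\tau)LF.\tag{8}$$

Let $S\in\mathcal P_j$ and $A_S=(A_i)_{i\in S}$. For any round allotted to a member of $S$, the tuple $A_S$ contains all caches of $S$ and all transmissions entering $S$. By induction on time, it determines everything that the nodes of $S$ send, receive and decode in that round.

Thus $A_S$ determines the answers to $k_j^2hR\ge\theta k_j^2L$ independent requests. A given segment of a content in $\mathcal M_j$ is among them with probability at least $1-e^{-1}>1/2$. Let $G_j$ denote all bits of the contents in $\mathcal M_1\cup\dots\cup\mathcal M_j$, with $G_0$ empty. Since the library bits are independent,
$$E\big[H(A_S\mid G_{j-1})-H(A_S\mid G_j)\big]\ge|\mathcal M_j|LF/2.\tag{9}$$

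Put $\Phi_0=\sum_iE\,H(A_i)$ and $\Phi_j=\sum_{S\in\mathcal P_j}E\,H(A_S\mid G_j)$. Subadditivity of entropy and (9) give
$$\Phi_{j-1}\ge\sum_{S\in\mathcal P_j}E\,H(A_S\mid G_{j-1})\ge\Phi_j+\frac{|U|}{k_j}\cdot\frac{|\mathcal M_j|LF}2.$$
Summing over $j$ yields $\Phi_0\ge2K|U|LF$. Comparison with (8) proves the lemma. ∎

**Theorem 2.** *In the model of Section II, w.h.p.,*
$$\lambda_{\rm cod}=\begin{cases}\Theta(1),&\alpha>2,\\ \Theta((\log\log n)^{-2}),&\alpha=2,\\ \Theta((\log n)^{\alpha-2}),&3/2<\alpha<2,\\ \Theta(1/\Lambda),&\alpha<3/2.\end{cases}$$

*Proof.* *Achievability.* Theorem 1 covers $\alpha<3/2$, so let $\alpha>3/2$. Use cells of area $a_0$. Put
$$Q_1=\sum_{m\le\log n}p_m^{1/2},\qquad Q_2=\sum_{m>\log n}p_m^{2/3}.$$
Let $x_m=p_m^{1/2}/Q_1$ for $m\le\log n$, and $x_m=p_m^{2/3}/Q_2$ otherwise. Let $s_m$ now be the least dyadic area that is at least $\min\{n,10/x_m\}$. Then $\sum_m1/s_m\le1/5+M/n\le1/4$.

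If $s_m\ge a_0$, split each segment of content $m$ evenly among the nodes of each block of area $s_m$. This uses memory at most $2/s_m$ per node. Lemma 3, with $w=1$, delivers the content in time $O(p_m\sqrt{s_ma_0})$.

If $s_m<a_0$, use the code of [12] within each cell. For a cell with $k$ nodes, put $t=\lceil k/s_m\rceil$. Split each segment into $t\binom kt$ equal pieces indexed by $(I,u)$, where $I$ is a $t$-set of nodes and $u\in I$. Store piece $(I,u)$ at all nodes of $I$. This uses memory $t/k\le1/s_m+2/a_0\le3/s_m$ per node.

To deliver one segment to each node, take every $(t+1)$-set $I'$ and every $u\in I'$. Node $u$ broadcasts the XOR, over $v\in I'\setminus\{u\}$, of piece $(I'\setminus\{v\},u)$ of the segment wanted by $v$. Each such $v$ knows every term except its own, so every node obtains all its missing pieces. The cell transmits
$$\frac{(t+1)\binom k{t+1}}{t\binom kt}=\frac{k-t}t\le s_m$$
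segments. Content $m$ therefore takes time $O(p_ms_m)$.

The total memory per node is at most $3/4$. In either case the time for content $m$ is $O(p_m\min\{s_m,\sqrt{s_ma_0}\})$. Using the first term for $m\le\log n$ and the second for the other contents,
$$\tau=O\big(Q_1^2+Q_2^{3/2}\sqrt{\log n}\big).$$
Here $Q_2^{3/2}\sqrt{\log n}=O((\log n)^{2-\alpha})$. Also $Q_1^2$ has order $(\log n)^{2-\alpha}$, $(\log\log n)^2$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

*Converse.* Apply Lemma 6 to a single set of $k\le M/(4K)$ nodes, with $\mathcal M_1=\{1,\dots,4Kk\}$ and $\theta=1/(k^2p_{4Kk})$. Since $p_m\le1/m$, we have $\theta\ge1/n$, and so
$$\tau=\Omega(k^2p_{4Kk}/\gamma).\tag{10}$$
An island has $\gamma=1$ by Lemma 4(a). A single node is an island, which gives $\tau=\Omega(1)$ for $\alpha>2$. The island of Lemma 5(b) gives $\tau=\Omega((\log n)^{2-\alpha})$ for $3/2\le\alpha<2$.

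For $\alpha=2$, use the nested islands of Lemma 5(c), with $k_j=2^j$. Again $\gamma=1$: among the islands containing $i$, apply Lemma 4(a) to the largest one that is being entered. Put
$$y=\frac{8K+2}J,\qquad\mathcal M_j=\{m:y2^{j-1}<m\le y2^j\},\qquad\theta=2y^2.$$
Then $\sum_j|\mathcal M_j|/2^j\ge yJ/2-1=4K$. Since $p_m\ge1/(2m^2)$, we also have $\theta k_j^2p_m\ge1$ on $\mathcal M_j$. Lemma 6 gives $\tau=\Omega(J^2)=\Omega((\log\log n)^2)$.

For $\alpha<3/2$, let $U$ be the set of nodes in a fixed disc of area $M/(8K)$. W.h.p., $M/(16K)\le|U|\le M/(4K)$, and $O(\sqrt M)$ nodes lie within distance $1$ of the boundary. For each transmission entering $U$ in a given slot, choose one receiver in $U$. These receivers are distinct, and each is within its link length of the boundary.

There are thus $O(\sqrt M)$ links of length at most $1$. By (3), links with length in $(2^j,2^{j+1}]$ have receivers at least $\Delta2^j$ apart, so they number $O(1+\sqrt M/2^j)$. Summing over the $O(\log n)$ possible values of $j\ge0$ gives $\gamma=O(\sqrt M)$. By (10) and (1), $\tau=\Omega(M^{3/2}p_M)=\Omega(\Lambda)$. ∎

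At $\alpha=3/2$, our arguments place $\lambda_{\rm cod}$ only between the orders $(\log n)^{-3/2}$ and $(\log n)^{-1/2}$.

## V. Heterogeneous Wireless Networks

We now add $f=\Theta(n^\mu)$ independent, uniformly placed base stations, where $0\le\mu<1$ is fixed. Each holds the whole library. As in [1], each transmits at the same rate as a node and obeys (2). We still assume $\beta<1$.

**Theorem 3.** *The following hold w.h.p.*

1. *If $\alpha\ge3/2$ or $\mu\le1-\beta/2$, then $\lambda_{\rm fw}$ has the order given in Theorem 1. If $\alpha>3/2$, then $\lambda_{\rm cod}$ has the order given in Theorem 2.*
2. *If $\alpha<3/2$ and $\mu>1-\beta/2$, then*
$$\lambda_{\rm fw}=\begin{cases}\Theta\big((f/n)^{3-2\alpha}\big),&1<\alpha<3/2,\\ \Theta(f/n),&\alpha\le1.\end{cases}$$

*The upper bounds hold even if the base stations are placed arbitrarily after the nodes are seen.*

*Proof.* *Converse.* For $\alpha>3/2$, choose $\epsilon$ in Lemma 5 with $1-2\epsilon>\mu$. Each configuration then occurs in a square with no base station, and the earlier proofs apply.

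For $\alpha\le3/2$, put $g=n/f$ and $N=\min\{M,\lfloor g^2\rfloor\}$. Charge a requested bit $g$ if a base station transmits it. Otherwise charge it the distance that it travels. In one slot, the base stations account for a charge of at most $fg=n$. The links between nodes have total length $O(n)$, by (3) and Cauchy–Schwarz. Hence $\tau$ is at least a constant times the mean charge per requested bit.

Let $\alpha=3/2$. Since $\sqrt N\le g$, the mean charge of a bit held by $X\ge0$ nodes is at least (7) with $X+n/N$ in place of $X$. We have $\sum_{m\le N}(X_m+n/N)\le(K+1)n$. Convexity and Hölder's inequality over $m\le N$ give a mean charge of at least
$$c_1\Big[(K+1)^{-1/2}\Big(\sum_{m\le N}p_m^{2/3}\Big)^{3/2}-\log n\Big]=\Omega((\log n)^{3/2}).$$

Let $\alpha<3/2$. By Lemma 1(a), for a small constant $c_2>0$, at most $N/(2K)$ nodes lie within distance $c_2\sqrt N$ of any node. They store at most $N/2$ contents' worth of bits, and every other bit is charged at least $c_2\sqrt N$. Thus
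$$\tau=\Omega(\tau_N),\qquad\tau_N=\sqrt N\sum_{m>\lceil N/2\rceil}p_m.\tag{11}$$
If $\mu\le1-\beta/2$, then $N=\Theta(M)$ and $\tau_N=\Omega(M^{3/2}p_M)=\Omega(\Lambda)$. Otherwise $N=\Theta(g^2)$ is polynomially smaller than $M$. Then $\tau_N=\Theta(g)$ for $\alpha\le1$, and $\tau_N=\Theta(g^{3-2\alpha})$ for $\alpha>1$.

*Achievability.* In part 1, leave the base stations silent. In part 2, serve the first $N$ contents by the scheme of Theorem 1 for a library of size $N$. Scaled by their total popularity, this takes time
$$O\Big(\big(\textstyle\sum_{m\le N}p_m^{2/3}\big)^{3/2}\Big)=O(N^{3/2}p_N)=O(\tau_N).$$

Serve the other contents by Lemma 3. Take $9\le a<36$, let $s$ be the least dyadic area that is at least $36g^2$, and let $\sigma$ be uniform on the base stations of each block.

A row of tiles has on average $w\sqrt{sa}/g\ge aw\ge24\log n$ base stations. By the Chernoff bound, w.h.p. every row has between half and twice this number. So $\sigma_{\rm r}\le4\sqrt{b/s}$, and every block has $\Theta(g)$ base stations. A tile has on average $b/g=n^{-\Omega(1)}$ base stations, so by a union bound every tile has $O(1)$ of them w.h.p. Hence $\sigma_{\rm t}=O(1/g)$.

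Lemma 3 now delivers one unit in time $O(g)$. The remaining contents take time $O(g\sum_{m>N}p_m)=O(\tau_N)$. ∎

Theorem 3 conflicts with [1, Theorem 3, part 2]. For the parameters $\alpha=0.8$, $\beta=0.9$, $\mu=0.4$ plotted there, that result gives throughput $n^{-0.3}/\sqrt{\log n}$, whereas (11) allows only $O(n^{-0.45})$. The load estimate in [1] treats all cells alike, but every route served by a base station passes through that station's cell. The charge bound behind (11) holds for each requester separately, so averaging throughput over nodes does not remove the conflict.

## VI. Conclusions

For a common rate under the Protocol Model, forwarding can improve the ad hoc throughput of [1] by exactly the order $\sqrt{\log n}$. When $\alpha>3/2$, the limit is set by rare local configurations. Coded multicasting overcomes chains, but islands prevent constant throughput until $\alpha$ exceeds $2$. No placement of $n^\mu$ base stations, $\mu<1$, changes these orders.

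The coded throughput at $\alpha=3/2$ remains open. Our bounds use the Protocol Model, and we make no claim for physical models with power control.

## Appendix

### A. Proof of Lemma 1

(a) By the Chernoff bounds, a given square fails with probability at most $e^{-A/8}+e^{-A/3}\le2n^{-3}$. There are $O(n)$ squares to consider.

(b) A region of area $A$ is empty with probability at most $e^{-A}$. For each $a$ there are at most $n4^w$ paths, each with $2^w$ subsets of cells. Since $\log8\le a/4$, the failure probability is at most $n8^we^{-aw/2}\le ne^{-aw/4}\le n^{-5}$. There are $O(\log n)$ values of $a$.

(c) Fix $k$ and a node, and put $t=9k\ell$. The disc has area at most $\pi k4^{-\ell}$. It contains at least $t$ other nodes with probability at most
$$\big(e\pi k4^{-\ell}/t\big)^t\le4^{-9k\ell^2}\le n^{-9}.$$
There are $n^2$ choices of $k$ and the node. ∎

### B. Proof of Lemma 3

A row of tiles in a block is a rectangle of $w$ by $\sqrt{s/a}$ cells. A *highway* is a path of nonempty cells joining its two ends, with consecutive cells sharing a side or a corner.

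Each row has at least $w/2$ disjoint highways. Otherwise, by Menger's theorem, fewer than $w/2$ nonempty cells meet every highway. By planar duality, these cells and the empty cells contain a side-adjacent self-avoiding path from the top of the row to its bottom. Its first $w$ cells contradict Lemma 1(b). The same holds for columns. Fix such a family in each row and column, and choose one relay node in each cell used.

Every highway visits every tile of its row or column. Route the traffic from $u$ to $v$ as follows, dividing it equally among the available highways.

1. Hop within the tile of $u$ to a highway of its row.
2. Follow this highway to the column of $v$.
3. Hop within the current tile to a highway of that column.
4. Follow it to the tile of $v$, and hop to $v$.

The highways in a family are disjoint, so their mean length is at most $2\sqrt{s/a}$ cells. This proves the hop bound.

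Since $\sigma$ has total mass one, $s\sigma_{\rm t}\ge b$ and $s\sigma_{\rm r}\ge\sqrt{sb}$. By Lemma 1(a), a row carries at most $2s\sigma_{\rm r}$ units, and a column carries at most $2\sqrt{sb}\le2s\sigma_{\rm r}$. Each cell therefore relays $O(s\sigma_{\rm r}/w)$ units.

Within a tile, first hops carry at most $2s\sigma_{\rm t}$ units, and last hops carry at most $2b\le2s\sigma_{\rm t}$. The tile's row has mass at most $\sigma_{\rm t}\sqrt{s/b}$ and its column has at most $2\sqrt{sb}$ nodes. So the hops of step 3 also carry at most $2s\sigma_{\rm t}$ units. Performing the steps in order, with time division among tiles or cells, gives the stated time. ∎

### C. Proof of Lemma 5

A *pattern* is a square $B$ with disjoint subsets $E_1,\dots,E_k$. It occurs if each $E_i$ contains exactly one node and the rest of $B$ is empty. For a unit-intensity Poisson process, this has probability $P=e^{-|B|}\prod_i|E_i|$, where $|\cdot|$ denotes area.

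Suppose that $|B|=O(\log n)$ and $P\ge n^{-\epsilon}$. The torus contains $\Omega(n/\log n)$ disjoint translates of $B$, and occurrences in them are independent. By the Chernoff bound, there are fewer than $n^{1-2\epsilon}$ occurrences with probability $\exp(-n^{\Omega(1)})$. Conditioning on exactly $n$ points multiplies this bound by $O(\sqrt n)$. It thus suffices to give three such patterns.

Put $\rho=\min\{1/4,\Delta/20\}$. A set is an island if its diameter is at most $8\rho$ times its distance to the other nodes of $B$ and to the complement of $B$. Below, "distance" has this meaning, and $c_3>0$ is a small constant depending on $\epsilon$ and $\Delta$.

(a) Let $\ell=\lfloor c_3\sqrt{\log n}\rfloor$, $B=[-1,1]^2$ and
$$E_j=\{x:\rho^{\ell-j+1}/2\le|x|\le\rho^{\ell-j+1}\},\qquad1\le j\le\ell.$$
The first $j$ nodes have diameter at most $2\rho^{\ell-j+1}$ and distance at least $\rho^{\ell-j}/4$. So the nodes form a chain. Also $P\ge e^{-4}\rho^{\ell(\ell+1)}\ge n^{-\epsilon}$.

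(b) Let $k=\lfloor c_3\log n\rfloor$, $\pi r^2=k$ and $B=[-r/\rho,r/\rho]^2$. Divide the central disc of radius $r$ into $k$ sets of unit area. The nodes have diameter at most $2r$ and distance at least $r/\rho-r$, so they form an island. Also $P=\exp(-4k/(\pi\rho^2))\ge n^{-\epsilon}$.

(c) Let $J=\lfloor\frac12\log_2\log n\rfloor$ and $B=[-1,1]^2$. For $\omega\in\{0,1\}^J$, let $E_\omega$ be the disc of radius $\rho^{J+1}$ centered at $(\sum_{i=1}^J\omega_i\rho^i,\,0)$. These discs are disjoint. For $0\le d<J$, the nodes whose labels share a given prefix of length $d$ have diameter at most
$$\sum_{i=d+1}^J\rho^i+2\rho^{J+1}\le2\rho^{d+1}.$$
A node whose label first differs from this prefix at position $i\le d$ is at least $\rho^i-2\rho^{i+1}\ge\rho^d/2$ away from them. The complement of $B$ is at least $1/2$ away. Each prefix therefore defines an island of $2^{J-d}$ nodes. Finally,
$$P\ge e^{-4}\rho^{2(J+1)2^J}=\exp\big(-O(\sqrt{\log n}\,\log\log n)\big)\ge n^{-\epsilon}.\qquad∎$$
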